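# Logarithmic lower bounds for orthogonal polynomial density estimators with an arbitrary weight

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let a probability density be estimated on $[-1,1]$ from $n$ independent observations by a linear combination of $q$ partial sums of an orthogonal polynomial series. The weight, degrees and coefficients may depend on $n$, but not on the point or on the sample. Consider the maximum mean square error at a point over the densities whose $k$th derivative is bounded by a given constant. We prove that the best bound for this error which can hold on a set of points of measure $\epsilon\in(0,1]$ has the exact order

$$n^{-2k/(2k+1)}\Big(1+\frac{\epsilon\log n}{q}\Big)^{2/(2k+1)}.$$

We also bound from below the Lebesgue function of the $m$-term partial sum, for every finite positive measure on $[-1,1]$ with at least $m$ points in its support. It is at least $c\,\epsilon\log m$ outside a set of measure $\epsilon$, and its integral over any subinterval $I$ is at least $(4/\pi^2)|I|\log m-O(\log\log m)$. The constant $4/\pi^2$ is best possible. These results extend theorems of Erdős and Vértesi and of Tao from Lagrange interpolation to all weighted least squares polynomial projections.

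## 0. INTRODUCTION AND SUMMARY

### 0.1. Introduction

This work concerns the estimation of a one dimensional probability density function (p.d. function) at the points of a finite interval.

Viollaz (1989) compared kernel estimators with estimators derived from orthogonal polynomials. His Theorem 3.6.1 gives the Legendre estimator the mean square error rate $n^{-2k/(2k+1)}$ at interior points, when the total variation of $f^{(k)}$ is bounded. He notes that kernel estimators attain this rate over the larger classes in which only $|f^{(k)}|$ is bounded. By Farrell (1972) the rate is then best possible. For those classes his bound on the bias of Jacobi estimators (Proposition 3.5.1) contains a logarithm. The logarithm comes from the Lebesgue function, whose boundedness is his Condition 1.1.2.

We ask whether another weight function, possibly changing with the sample size, can remove this difference between the two methods.

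For trigonometric series the logarithm is classical. Fejér (1910) found the growth $(4/\pi^2)\log m$ of the Lebesgue constants, and Kolmogorov (1935) found the corresponding error for differentiable functions. See Efromovich (1999) for the statistical background. By the theorem of Lozinskii and Kharshiladze every projection onto the polynomials of degree less than $m$ has uniform norm at least $c\log m$ (see DeVore and Lorentz (1993)). This says nothing about a prescribed subinterval, as Remark 2.1.1 shows. Olevskii (1975) and Bochkarev (1975) give lower bounds for uniformly bounded orthonormal systems, but orthonormal polynomials need not be uniformly bounded.

The closest results concern Lagrange interpolation, which is the expansion for a measure with exactly $m$ points in its support. Erdős and Vértesi (1981) proved a logarithmic lower bound for its Lebesgue function outside a set of small measure; see also Vértesi (1982). Erdős and Szabados (1978) bounded its integral over an interval $I$. Tao (2026) obtained for that integral the sharp lower bound $(4/\pi^2)|I|\log m-o(\log m)$. We know of no corresponding results for general measures.

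The paper is arranged as follows.

In Section 1 we define kernels of Christoffel-Darboux type. Their error on the functions $1/(t-z)$ is described by a function of finite rank, and we prove that such a function cannot be concentrated near the diagonal.

In Section 2 we extend the theorem of Erdős and Vértesi to all kernels of this type which reproduce polynomials. In particular Condition 1.1.2 fails almost everywhere for the partial sums of every weight. We then extend Tao's integral inequality to every measure, with remainder $O(\log\log m)$.

In Section 3 we bound the mean square error from below and construct weights which attain the bound up to a constant factor. For a single partial sum, the set of points where the best possible rate holds has measure $O(1/\log n)$, and this order is attained. To have that rate on a fixed set of positive measure, one must combine at least a constant times $\log n$ partial sums.

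### 0.2. The Estimator

Let $\mu$ be a finite positive measure on $[-1,1]$ with at least $m$ points in its support, and let $p_0,\dots,p_{m-1}$ be its orthonormal polynomials. Define

$$K_m(x,t)=\sum_{v=0}^{m-1}p_v(x)p_v(t),\qquad \Lambda_m(x)=\int|K_m(x,t)|\,d\mu(t).\qquad[0.1]$$

A *weight* is an integrable function $\rho$ which is positive a.e. on $[-1,1]$. Given independent observations $X_1,\dots,X_n$ with p.d. function $f$, we consider estimators

$$f_n(x)=\frac1n\sum_{j=1}^nK(x,X_j)\,\rho(X_j)\,1_{[-1,1]}(X_j).\qquad[0.2]$$

Let $\mathcal S_q$ be the family of those for which $K=\sum_{i=1}^qw_iK_{m_i}$, where $d\mu=\rho\,dt$ and the $w_i$ are real. The weight and the numbers $w_i,m_i$ are nonrandom and do not depend on $x$. Thus $\mathcal S_1$ contains the usual orthogonal polynomial estimators.

For an integer $k\ge1$ and $\gamma>0$, let $C_{k\gamma}$ be the class of p.d. functions which are $k$ times differentiable on $[-1,1]$ with $|f^{(k)}|\le\gamma$ there. This is the class $C^{(\infty)}_{k\gamma}$ of Viollaz. Its members are uniformly bounded on $[-1,1]$ (Viollaz (1989), Appendix B). Put

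$$R_n(x)=\sup_{f\in C_{k\gamma}}E_f[f_n(x)-f(x)]^2,\qquad r_n=n^{-2k/(2k+1)}.$$

We write $|B|$ for Lebesgue measure. The letters $c,C$ denote positive constants which may change from line to line. They are absolute in Sections 1 and 2, and depend only on $k$ and $\gamma$ in Section 3.

## 1. SOME RESULTS ABOUT KERNELS OF CHRISTOFFEL-DARBOUX TYPE

### 1.1. Definition and Examples

The following definition is modelled on the polynomial-like systems of Alexits (1961), which Viollaz uses. We fix the singular factor to be $1/(t-x)$, and we require no orthogonality and no bounds on the functions.

**Definition 1.1.1.** *Let $\mu$ be a finite positive measure on $[-1,1]$. Let $K$ be a real Borel function on $[-1,1]^2$ whose Lebesgue function $\Lambda(x)=\int|K(x,t)|\,d\mu(t)$ is finite. The pair $(K,\mu)$ is of Christoffel-Darboux type of order $d\ge1$ if*

$$(t-x)K(x,t)=\sum_{j=1}^du_j(x)v_j(t)$$

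*with Borel functions $u_j$ and $\mu$-integrable functions $v_j$. It reproduces degrees less than $m$ if $\int K(x,t)g(t)\,d\mu(t)=g(x)$ for every polynomial $g$ of degree less than $m$.*

Let $\tilde p_m$ be $xp_{m-1}(x)$ minus its orthogonal projection on $p_0,\dots,p_{m-1}$. The Christoffel-Darboux formula (Szegő (1939), §3.2) is

$$(x-t)K_m(x,t)=\tilde p_m(x)p_{m-1}(t)-p_{m-1}(x)\tilde p_m(t).\qquad[1.1]$$

In this form it also holds when the support of $\mu$ has exactly $m$ points. Hence $K_m$ has order 2, and the kernels of $\mathcal S_q$ have order $2q$. Other examples of order 2 are the restrictions to $[-1,1]^2$ of $\sin(m(x-t))/(\pi(x-t))$ and of the Hermite function kernel of Schwartz (1967).

### 1.2. The Error on the Cauchy Kernel

For nonreal $z$ define

$$F(x,z)=1-(x-z)\int\frac{K(x,t)}{t-z}\,d\mu(t).\qquad[1.2]$$

Thus $F(x,z)/(x-z)$ is the error at $x$ for the function $1/(t-z)$. Since $(x-z)/(t-z)=1-(t-x)/(t-z)$,

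$$F(x,z)=1-\int K(x,t)\,d\mu(t)+\sum_{j=1}^du_j(x)\int\frac{v_j(t)}{t-z}\,d\mu(t).\qquad[1.3]$$

Every matrix $(F(x_i,z_j))$ therefore has rank at most $d+1$, and at most $d$ if constants are reproduced.

We use Kolmogorov's weak type inequality (see Loomis (1946)). If $\nu$ is a finite signed measure, the principal value $H\nu(s)=\int(t-s)^{-1}d\nu(t)$ exists for almost every real $s$, and

$$|\{s:|H\nu(s)|>\lambda\}|\le C\|\nu\|/\lambda,\qquad\lambda>0.\qquad[1.4]$$

Call a real number *regular* if it is not an atom of $\mu$ and the $d$ principal values in [1.3] exist there. Almost every real number is regular, and [1.3] defines $F(x,z)$ for such $z$.

**Lemma 1.2.1.** *Suppose that $(K,\mu)$ reproduces degrees less than $m$. If $g$ is a polynomial of degree less than $m$ and $z$ is nonreal or regular, then*

$$g(z)F(x,z)=\int\frac{(t-x)K(x,t)g(t)}{t-z}\,d\mu(t).\qquad[1.5]$$

*In particular $F(x,x)=1$ at regular points. For $K=K_m$, formula [1.5] holds for all complex $x$.*

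**Proof.** For $g=1$ this is [1.3]. The polynomial $t\mapsto(t-x)(g(t)-g(z))/(t-z)$ has degree less than $m$ and vanishes at $x$. Its integral against $K(x,t)\,d\mu(t)$ is therefore zero, which gives the general case. ∎

### 1.3. A Property of Functions of Finite Rank

The next lemma replaces the pairing of points used in interpolation theory, which rests on $|a/b|+|b/a|\ge2$. It is an averaged form of the familiar fact that a matrix close to the identity has large rank; compare Alon (2009).

**Lemma 1.3.1.** *Let $B\subset[-1,1]$ be a Borel set and let $\Phi$ be a Borel function on $B^2$ with $|\Phi(x,x)|\ge1$. Suppose that every matrix $(\Phi(x_i,x_j))$ has rank at most $d$. Divide $B$ into Borel sets $B_1,\dots,B_l$ and put $D=\bigcup_iB_i\times B_i$. Then*

$$\iint_D|\Phi|\ge\frac{|B|^2}{4dl},\qquad\Big|D\cap\Big\{|\Phi|>\frac1{8d}\Big\}\Big|\ge\frac{|B|^2}{8dl}.$$

**Proof.** First let $l=1$ and $|B|>0$. Take any $x_1,\dots,x_{2d}\in B$, and call $i$ good if

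$$\sum_{j\ne i}\min(1,|\Phi(x_i,x_j)|)<1.$$

The principal submatrix on the good indices is strictly diagonally dominant, hence nonsingular. So at most $d$ indices are good, and the sum of $\min(1,|\Phi(x_i,x_j)|)$ over all pairs $i\ne j$ is at least $d$. Averaging over the $x_i$ gives

$$\iint_{B^2}\min(1,|\Phi|)\ge\frac{d\,|B|^2}{2d(2d-1)}\ge\frac{|B|^2}{4d}.$$

The pairs with $|\Phi|\le1/(8d)$ contribute at most $|B|^2/(8d)$, so both assertions hold. For general $l$, apply this to each $B_i$ and use $\sum|B_i|^2\ge|B|^2/l$. ∎

## 2. LOCAL PROPERTIES OF THE LEBESGUE FUNCTION

### 2.1. A Lower Bound on an Arbitrary Set

**Theorem 2.1.1.** *Let $(K,\mu)$ be of Christoffel-Darboux type of order $d$ and reproduce degrees less than $m$. For every interval $I\subset[-1,1]$ and every measurable $B\subset I$,*

$$\int_B\Lambda(x)\,dx\ge\frac c{d^2}\,\frac{|B|^2}{|I|}\,\log(m|I|).$$

**Proof.** Since $\Lambda\ge1$, we may assume $m|I|\ge100$. We may also assume that $B$ is a Borel set of regular points.

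Let $N$ be a power of 3 with $2/|I|\le N\le m/2$. There are at least $c\log(m|I|)$ such numbers. Divide $I$ into at most $|I|N$ intervals of length at most $2/N$. By Lemma 1.3.1, the set

$$D_N=\{(x,s)\in B^2:\ |x-s|\le2/N,\ |F(x,s)|>1/(8d)\}$$

satisfies

$$N|D_N|\ge\frac{|B|^2}{8d|I|}.\qquad[2.1]$$

Now fix $x\in B$. With $T_N$ the Tchebychef polynomial, put

$$g(t)=\Big(\frac{T_N(u)}{Nu}\Big)^2,\qquad u=\frac{t-x}2.$$

As $N$ is odd, $g$ is a polynomial of degree $2N-2<m$, and $|T_N(u)|=|\sin(N\arcsin u)|$ for $|u|\le1$. Hence $0\le g\le\min(1,(Nu)^{-2})$ on $[-1,1]$, and $g(s)\ge4/\pi^2$ when $|s-x|\le2/N$.

Apply [1.4] to the right-hand side of [1.5], and integrate over $x\in B$. We obtain

$$N|D_N|\le Cd\int_B\int\min\Big(N|t-x|,\frac4{N|t-x|}\Big)|K(x,t)|\,d\mu(t)\,dx.$$

The sum of the minimum over all powers of 3 is bounded by an absolute constant. Summing over $N$ and using [2.1] proves the theorem. ∎

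**Corollary 2.1.1.** *For every $\mu$ as in [0.1] and every $\epsilon>0$, we have $\Lambda_m(x)\ge c\,\epsilon\log m$ on $[-1,1]$ outside a set of measure at most $\epsilon$. Moreover, even if $\mu$ depends on $m$,*

$$\limsup_{m\to\infty}\frac{\Lambda_m(x)}{\log m}\ge c\quad\text{for almost every }x\in[-1,1].$$

**Proof.** For $m|I|>1$, Theorem 2.1.1 gives

$$|\{x\in I:\Lambda_m(x)\le\delta\log m\}|\le C\delta|I|\,\frac{\log m}{\log(m|I|)}.$$

Taking $I=[-1,1]$ proves the first assertion. Now fix $\delta$ with $C\delta\le1/2$. For each $m_0$, the set where $\Lambda_m\le\delta\log m$ for all $m\ge m_0$ occupies at most half of every interval. By Lebesgue's density theorem it is a null set. ∎

**Remark 2.1.1.** The corollary is false for general projections onto polynomials. Let $Vg$ be a de la Vallée Poussin mean of the Tchebychef series of $g$, with degree less than $2m$, reproducing degrees less than $m$, and with $\|Vg\|_\infty\le3\|g\|_\infty$. By Bernstein's bound for polynomials on ellipses, the Taylor coefficients of $Vg$ are at most $(1+\sqrt2)^{2m}\|Vg\|_\infty$ in modulus. Deleting the powers $x^j$ with $j\ge m$ therefore changes $Vg$ by at most $\|Vg\|_\infty$ on $[-1/8,1/8]$. The resulting projection has Lebesgue function at most 6 on that interval.

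### 2.2. Technical Lemmas

In the rest of this Section $K=K_m$. For a polynomial $E$ we write $E^*(z)=\overline{E(\bar z)}$. The Poisson kernel is denoted by $P_z(t)=\operatorname{Im}z/(\pi|t-z|^2)$. Part a) of the next lemma is the standard representation of a reproducing kernel from de Branges (1968).

**Lemma 2.2.1.** *There is a polynomial $E$, without zeros in the closed upper half plane, with the following properties.*

*a) In that half plane $|E^*|\le|E|$, and for all complex $z,t$,*

$$(z-t)K_m(z,t)=\tfrac i2\,[E(z)E^*(t)-E^*(z)E(t)].\qquad[2.2]$$

*b) If $\omega=E^*/E$ and $(\alpha,\beta)\ne(0,0)$, then*

$$\int_{-1}^1|\alpha+\beta\omega(x)|^{-1/2}dx\le C\max(|\alpha|,|\beta|)^{-1/2}.$$

*c) If $z,\zeta$ lie in the open upper half plane and $|\zeta|\le2$, then*

$$|F(z,\zeta)|+|F(z,\bar\zeta)|\le\frac{C\,|E(z)|}{|E(\zeta)|\operatorname{Im}\zeta}.$$

**Proof.** Put $g(z)=K_m(z,-i)/\sqrt{K_m(i,-i)}$ and $E(z)=(z+i)g(z)$. Then $\int|g|^2d\mu=1$.

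By [1.1], $E$ and $E^*$ belong to the span of $\tilde p_m$ and $p_{m-1}$. They are independent because $E^*(i)=0\ne E(i)$. So [2.2] holds up to a constant factor, and evaluation at $z=i$, $t=-i$ gives the factor stated.

Taking $t=\bar z$ gives $|E(z)|^2-|E^*(z)|^2=4K_m(z,\bar z)\operatorname{Im}z$, which is positive in the open upper half plane. A real zero $x$ of $E$ would make $K_m(x,\cdot)$ vanish identically, which is impossible. This proves a).

For $j\ge1$ we have $\int\omega^jP_i\,dx=\omega(i)^j=0$. Thus $\omega$ carries the measure $P_i\,dx$ to the uniform distribution on the unit circle. Since $P_i\ge1/(2\pi)$ on $[-1,1]$, b) follows.

For $|t|\le1$, a) gives $|(t-z)K_m(z,t)|\le\sqrt2\,|E(z)||g(t)|$. Also $|g(\zeta)|\ge|E(\zeta)|/3$. Formula [1.5], applied with $g$ at $\zeta$ and with $g^*$ at $\bar\zeta$, proves c). ∎

The next lemma separates the size of $E$ on an interval from its oscillation.

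**Lemma 2.2.2.** *Let $m$ exceed a sufficiently large absolute constant and put $L=\log m$. Let $I\subset[-1,1]$ be an interval with $\int_I\Lambda_m\le L$, and put $\tau=(\int_I|E|^{1/4}dx)^4$. Then*

$$\tau\int|E|\,d\mu\le CL.\qquad[2.3]$$

*Moreover there are zero-free analytic functions $G,\Theta$ in the upper half plane with $E\Theta=\tau G$, such that the following hold for $0<\eta=\operatorname{Im}\zeta\le1$.*

*a) $cL^{-2}\eta^2\le|G(\zeta)|\le C\eta^{-4}$, and $\int_I|G(s+i\eta)|^{1/4}ds\le3$.*

*b) $\Theta$ continues analytically across the interior of $I$, with $\Theta(\bar\zeta)=1/\overline{\Theta(\zeta)}$.*

*c) If $\operatorname{Re}\zeta\in I$ is at distance at least $1/L$ from the ends of $I$, then $|\Theta(\zeta)|\le e^{-cm\eta}$.*

**Proof.** For real $x,t$, [2.2] gives

$$|(x-t)K_m(x,t)|=\tfrac12|E(x)||E(t)||\omega(x)-\omega(t)|.$$

By Hölder's inequality,

$$\tau\le\int_I|E(x)||\omega(x)-\omega(t)|\,dx\cdot\Big(\int_I|\omega(x)-\omega(t)|^{-1/3}dx\Big)^3.$$

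The last factor is bounded by Lemma 2.2.1 b). Hence $\tau|E(t)|\le C\int_I|K_m(x,t)|\,dx$ for $|t|\le1$, and [2.3] follows.

Put $W=|E|/\tau$, so that $\int_IW^{1/4}=1$. Let $s$ be a regular real number. By [1.5] and [2.2], $F(x,s)=E(x)(\alpha+\beta\omega(x))$, where $\alpha,\beta$ depend only on $s$. Since $F(s,s)=1$, we have $\max(|\alpha|,|\beta|)\ge1/(2|E(s)|)$. Apply Schwarz's inequality to $|E|^{1/4}=|F|^{1/4}|\alpha+\beta\omega|^{-1/4}$ on $I$, and use Lemma 2.2.1 b). This gives

$$W(s)^{-1/2}\le C\int_I|F(x,s)|^{1/2}dx.\qquad[2.4]$$

By [1.4], $\int_{-2}^2|F(x,s)|^{1/2}ds\le C\Lambda_m(x)^{1/2}$. For $|s|\ge2$, formula [1.5] with $g=T_{m-1}$ gives $|F(x,s)|\le C2^{-m}\Lambda_m(x)$. Therefore [2.4] implies

$$\int_{-2}^2W^{-1/2}\,ds\le CL,\qquad W(s)\ge c\,2^m/L\quad(|s|\ge2).\qquad[2.5]$$

Define

$$G(\zeta)=\exp\Big(\frac1{\pi i}\int_I\frac{\log W(t)}{t-\zeta}\,dt\Big),\qquad\Theta=\frac{\tau G}E.$$

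Then $\log|G(\zeta)|=\int_IP_\zeta\log W$. Jensen's inequality gives

$$|G(\zeta)|^{1/4}\le1+\int_IP_\zeta W^{1/4},\qquad|G(\zeta)|^{-1/2}\le1+\int_IP_\zeta W^{-1/2}.$$

These inequalities and [2.5] prove a).

The polynomial $E$ has no zeros in the closed upper half plane, so $\log|E|$ is the Poisson integral of its boundary values. Consequently

$$-\log|\Theta(\zeta)|=\int_{\mathbb R\setminus I}P_\zeta(t)\log W(t)\,dt.$$

This tends to zero at interior points of $I$, and the reflection principle gives b).

Under the assumption of c), the part $|t|\ge2$ of this integral is at least $cm\eta$, by [2.5]. On the remaining part $P_\zeta\le L^2\eta$ and $\log W\ge-2W^{-1/2}$, so that part is at least $-CL^3\eta$. This proves c) for large $m$. ∎

### 2.3. The Best Constant

The proof below combines two inequalities. One uses the square wave of Korkin and Zolotarev, here the real part of an arctangent, and the other uses residues. This division parallels Tao's (2026) treatment of interpolation. Lemma 2.2.2 makes it available for a general measure.

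**Theorem 2.3.1.** *Let $m\ge3$, and let $\mu$ be any finite positive measure on $[-1,1]$ with at least $m$ points in its support. For every interval $I\subset[-1,1]$,*

$$\int_I\Lambda_m(x)\,dx\ge\frac4{\pi^2}\,|I|\,(\log m-14\log\log m)-C,$$

*where $C$ is an absolute constant.*

**Proof.** Put $L=\log m$ and $r=1/L$. We may assume that $m$ is large, that $|I|>4r$, and that $\int_I\Lambda_m\le L$, since otherwise the assertion is immediate. Thus Lemma 2.2.2 applies.

Let $I'$ be obtained from $I$ by removing a piece of length $2r$ at each end. Fix

$$z=s+iy,\qquad s\in I',\qquad L^2/m\le y\le L^{-12}.$$

Then $|\Theta(z)|\le e^{-cL^2}\le1/m$. Let $J=[s-r,s+r]$, let $\Gamma$ be the positively oriented circle with diameter $J$, and define

$$\varphi(\zeta)=\frac{y}{\pi(\zeta-z)(\zeta-\bar z)}\Big(\frac{r^2-(\zeta-s)^2}{r^2+y^2}\Big)^5.$$

The residues of $\varphi$ at $z$ and $\bar z$ are $1/(2\pi i)$ and $-1/(2\pi i)$. On $J$ we have $0\le\varphi\le P_z$. On $\Gamma$, with $\eta=|\operatorname{Im}\zeta|$, we have $|r^2-(\zeta-s)^2|=2r\eta$, and so

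$$|\varphi(\zeta)|\le CyL^7\eta^5.\qquad[2.6]$$

For $t\in[-1,1]$ write $Q_t(\zeta)=(\zeta-t)K_m(\zeta,t)$. This polynomial is real on the real axis.

*First inequality.* Let $|\lambda|<1$. Integrate $Q_t\,\varphi\arctan(\lambda\Theta)$ around the upper half of the disc bounded by $\Gamma$. On the arc, Lemmas 2.2.1 a) and 2.2.2 give

$$|Q_t\arctan(\lambda\Theta)|\le\frac{|Q_t\Theta|}{1-|\Theta|}\le\frac{C\tau|E(t)||G|}{\eta}\le C\tau|E(t)|\,\eta^{-5}.$$

By [2.6] the integral over the arc is at most $CyL^6\tau|E(t)|$ in modulus. In the unit disc $|\operatorname{Re}\arctan w|\le\pi/4$. Taking real parts in the residue theorem, we get

$$\frac\pi4\int_J|Q_t(x)|\varphi(x)\,dx\ge\operatorname{Re}\big[Q_t(z)\arctan(\lambda\Theta(z))\big]-CL^{-6}\tau|E(t)|.$$

Let $\lambda$ tend to a number of modulus one for which $\lambda\Theta(z)Q_t(z)\ge0$. Since $|\arctan w-w|\le|w|^3$ for $|w|\le1/2$, it follows that

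$$\frac\pi4\int_J|Q_t(x)|\varphi(x)\,dx\ge(1-m^{-2})|\Theta(z)Q_t(z)|-CL^{-6}\tau|E(t)|.\qquad[2.7]$$

*Second inequality.* The function $\varphi/\Theta$ is meromorphic in a neighborhood of the closed disc and vanishes at the ends of $J$. For every real $t$ the residue theorem gives

$$2\pi i\,\frac{\varphi(t)}{\Theta(t)}1_J(t)=\frac1{\Theta(z)(t-z)}-\frac{\overline{\Theta(z)}}{t-\bar z}-\int_\Gamma\frac{\varphi(\zeta)}{\Theta(\zeta)}\,\frac{d\zeta}{t-\zeta},$$

where the left-hand side is zero outside $J$. Multiply by $\Theta(z)(t-z)K_m(z,t)$ and integrate with respect to $\mu$. Fubini's theorem applies by [2.6]. Since $F(z,z)=1$, the right-hand side becomes

$$1-|\Theta(z)|^2F(z,\bar z)-\int_\Gamma\varphi(\zeta)\frac{\Theta(z)}{\Theta(\zeta)}F(z,\zeta)\,d\zeta.\qquad[2.8]$$

By Lemma 2.2.1 c), the second term has modulus at most $C/(m^2y)\le C/m$. On the upper arc, the same lemma and Lemma 2.2.2 a) give

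$$\Big|\frac{\Theta(z)}{\Theta(\zeta)}F(z,\zeta)\Big|\le\frac{C|G(z)|}{\eta|G(\zeta)|}\le CL^2\eta^{-3}|G(z)|.$$

This bound also holds at the conjugate point $\bar\zeta$, because $|\Theta(\bar\zeta)|\ge1\ge|\Theta(\zeta)|$. Hence the integral in [2.8] has modulus at most $CyL^8|G(z)|\le CL^{-4}|G(z)|$.

On $J$ we have $|\Theta|=1$. We conclude that the nonnegative quantity

$$U(z)=\int_J|\Theta(z)Q_t(z)|\,\varphi(t)\,d\mu(t)$$

satisfies $2\pi U(z)\ge1-C/m-\min(1,CL^{-4}|G(z)|)$. As $\min(1,u)\le u^{1/4}$,

$$2\pi U(z)\ge1-C/m-CL^{-1}|G(z)|^{1/4}.\qquad[2.9]$$

*Integration over $z$.* Integrate [2.7] against $\varphi(t)\,d\mu(t)$ on $J$, and use [2.9] and $\varphi\le P_z$. This gives

$$\int_I\int|Q_t(x)|P_z(x)P_z(t)\,d\mu(t)\,dx\ge\frac2{\pi^2}-\frac Cm-\frac CL|G(z)|^{1/4}-\frac{C\tau}{L^6}\int|E|P_z\,d\mu.$$

Now integrate over $s\in I'$. On the left use $\int_{\mathbb R}P_{s+iy}(x)P_{s+iy}(t)\,ds=P_{2iy}(x-t)$. On the right use [2.3] and Lemma 2.2.2 a). We obtain

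$$\int_I\int|x-t|\,P_{2iy}(x-t)\,|K_m(x,t)|\,d\mu(t)\,dx\ge\frac2{\pi^2}|I|-\frac CL.$$

Finally integrate with respect to $dy/y$ over $[L^2/m,L^{-12}]$. This range has measure $L-14\log L$, and $\int_0^\infty|u|P_{2iy}(u)\,dy/y=1/2$ for $u\ne0$. Therefore

$$\frac12\int_I\Lambda_m\ge\Big(\frac2{\pi^2}|I|-\frac CL\Big)(L-14\log L),$$

which proves the theorem. ∎

**Remark 2.3.1.** For the weight $(1-t^2)^{-1/2}$ the expansion is a cosine series, so $\Lambda_m(x)\le(4/\pi^2)\log m+C$ everywhere by Fejér (1910). The constant $4/\pi^2$ is thus best possible for every $I$. We do not know whether the term in $\log\log m$ is necessary.

## 3. UNIFORM RATE OF MEAN SQUARE CONSISTENCY OVER THE CLASSES $C_{k\gamma}$

### 3.1. The Lower Bound

In this paragraph $f_n$ is any estimator [0.2] for which $(K,\rho\,dt)$ is of Christoffel-Darboux type of order $d$. It need not reproduce any polynomial. Put $M=n^{1/(2k+1)}$.

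The function $R_n$ is Borel. Indeed it is infinite where $K(x,\cdot)\rho$ is not square integrable. Elsewhere the supremum may be taken over a countable subclass which is dense in the uniform norm on $[-1,1]$.

**Lemma 3.1.1.** *Suppose that $R_n(x)\le Ar_n$, where $AM\ge1$, and put $y=1/(28\pi AM)$. Then $A\ge c$, and*

$$|F(x,x+iy)|\ge\frac12,\qquad\int_{-1}^1\frac{|F(x,s+iy)|}{|x-s-iy|}\,ds\le CA^{k+1/2}.\qquad[3.1]$$

**Proof.** Write $R=R_n(x)$ and $\kappa(t)=K(x,t)\rho(t)$. Under the uniform p.d. function $f_0$ on $[-1,1]$,

$$\frac12\int_{-1}^1\kappa^2=n\operatorname{Var}f_n(x)+(Ef_n(x))^2\le nR+2R+\frac12.$$

Since $nR\le AM$, we get $\int\kappa^2\le7AM$. By [1.2] and Schwarz's inequality,

$$|F(x,x+iy)-1|\le(7\pi yAM)^{1/2}=\tfrac12.$$

This proves the first part of [3.1].

Put $e(g)=g(x)-\int_{-1}^1\kappa g$. Then $|e(f)|\le\sqrt R$ for $f\in C_{k\gamma}$. Suppose that $g$ is real and smooth on $[-1,1]$, with $|g|\le1/4$ and $|g^{(k)}|\le\gamma$. The function $(1-\int g)f_0+g$, extended by zero, belongs to $C_{k\gamma}$, and so $|e(g)|\le3\sqrt R$. By linearity, every smooth complex $g$ satisfies

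$$|e(g)|\le CA^{1/2}M^{-k}\max(\|g\|_\infty,\|g^{(k)}\|_\infty).\qquad[3.2]$$

For $g_z(t)=1/(t-z)$ we have $e(g_z)=F(x,z)/(x-z)$. Choose a measurable $\sigma$ with $|\sigma(s)|=1$ and $\sigma(s)e(g_{s+iy})\ge0$, and put

$$g=\int_{-1}^1\sigma(s)\,g_{s+iy}\,ds.$$

Then $e(g)$ is the integral in [3.1]. Also $\|g\|_\infty\le2/y\le2y^{-k}$ and

$$\|g^{(k)}\|_\infty\le k!\int_{\mathbb R}|u-iy|^{-k-1}du\le\pi k!\,y^{-k}.$$

So [3.2] gives the second part of [3.1].

Finally, [3.2] applied to $y\,g_{x+iy}$ gives $1/2\le|F(x,x+iy)|\le CA^{k+1/2}$. Hence $A\ge c$. ∎

**Theorem 3.1.1.** *Let $f_n$ be an estimator [0.2] of Christoffel-Darboux type of order $d$. Let $I\subset[-1,1]$ be an interval with $M|I|>1$, and let $A\ge1$. Then*

$$|\{x\in I:R_n(x)\le Ar_n\}|\le\frac{C\,d\,A^{k+1/2}\,|I|}{\log(M|I|)}.$$

**Proof.** Call this set $B$, and take $y$ as in Lemma 3.1.1. By [1.3] and [3.1], the function $\Phi(x,s)=2F(x,s+iy)$ satisfies the hypotheses of Lemma 1.3.1 on $B$, with rank $d+1$.

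For each integer $j$ with $0\le j\le\log_2(M|I|)$, divide $I$ into $2^j$ intervals of length $\ell_j=2^{-j}|I|$. Lemma 1.3.1 gives

$$\frac1{\ell_j}\iint_{B^2\cap\{|x-s|\le\ell_j\}}|F(x,s+iy)|\,ds\,dx\ge\frac{|B|^2}{8(d+1)|I|}.$$

Since $\ell_j\ge1/M\ge y$,

$$\sum_j\frac1{\ell_j}1_{\{|x-s|\le\ell_j\}}\le\frac2{\max(|x-s|,y)}\le\frac3{|x-s-iy|}.$$

Summing over $j$ and using [3.1], we obtain

$$\frac{|B|^2\log_2(M|I|)}{8(d+1)|I|}\le CA^{k+1/2}|B|,$$

which is the assertion. ∎

**Corollary 3.1.1.** *For every sequence of estimators [0.2] of Christoffel-Darboux type of a fixed order $d$,*

$$\limsup_{n\to\infty}\frac{R_n(x)}{r_n(\log n)^{2/(2k+1)}}\ge c\,d^{-2/(2k+1)}\quad\text{for almost every }x\in[-1,1].$$

**Proof.** Take $A=\delta(d^{-1}\log n)^{2/(2k+1)}$ in Theorem 3.1.1, with $\delta$ a small constant. For each $n_0$, the set where $R_n\le Ar_n$ for all $n\ge n_0$ occupies at most half of every interval. Hence it is a null set. ∎

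**Remark 3.1.1.** Only p.d. functions supported in $[-1,1]$ were used. The results of this paragraph therefore also hold for the Fourier integral and Hermite function estimators, which use observations outside that interval.

### 3.2. Weights which Attain the Bound

**Theorem 3.2.1.** *There are positive constants $c,C,n_0$, depending only on $k$ and $\gamma$, with the following property. Let $n\ge n_0$, $q\ge1$ and $0<\epsilon\le1$, and put $\lambda=1+q^{-1}\epsilon\log n$. Then*

$$c\,r_n\lambda^{2/(2k+1)}\le\inf_{f_n\in\mathcal S_q}\ \inf_{|B|\ge\epsilon}\ \sup_{x\in B}R_n(x)\le C\,r_n\lambda^{2/(2k+1)},$$

*where $B$ ranges over the measurable subsets of $[-1,1]$.*

**Proof.** *Lower bound.* Put $A_0=\sup_BR_n/r_n$, which we may assume finite. Lemma 3.1.1 with $A=\max(A_0,1/M)$ shows that $A_0\ge c$ for large $n$. Theorem 3.1.1 with $I=[-1,1]$, $d=2q$ and $A=\max(A_0,1)$ then gives $\epsilon\log n\le CqA_0^{k+1/2}$. Together these give $\lambda\le CA_0^{k+1/2}$.

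*The construction.* Let $a,b\ge1$ and $N\ge14$ be integers, to be chosen at the end. Put

$$m=2abN,\qquad h(z)=\big(1-(1-a^{-1})z^N\big)^2,\qquad h(e^{i\theta})=H(\theta)e^{i\chi(\theta)},$$

with $H>0$ and $\chi$ real and continuous. Then $|\chi'|\le2aN\le m$. We take the Bernstein-Szegő weight $\rho(\cos\theta)=\sin\theta/H(\theta)^2$, that is,

$$\rho(t)=\frac{\sqrt{1-t^2}}{\big[a^{-2}+2(1-a^{-1})(1-T_N(t))\big]^2}.$$

We combine $2b-1$ of its partial sums with Fejér's coefficients:

$$K=\sum_{|j|<b}\frac{b-|j|}{b^2}\,K_{m+jaN}.$$

This kernel reproduces all polynomials of degree at most $m/2$. Let $\langle u\rangle$ be the distance from $u$ to $2\pi\mathbb Z$, and put

$$B=\{\cos\theta:\ \pi/3\le\theta\le2\pi/3,\ \langle N\theta\rangle\le\pi/a\}.$$

If $a=1$, then $|B|=1$. In general, counting complete periods gives

$$|B|\ge\frac{\sqrt3}{2a}\Big(\frac\pi3-\frac{2\pi}N\Big)\ge\frac1{2a}.$$

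*The kernel.* The polynomial $h$ is real, has degree at most $2N$, has no zeros in the closed unit disc, and satisfies $h(0)=1$. By Szegő (1939), Theorem 2.6, for $v\ge N$,

$$p_v(\cos\theta)=\sqrt{2/\pi}\;H(\theta)\,\frac{\sin((v+1)\theta-\chi(\theta))}{\sin\theta}.$$

The leading coefficient is $\sqrt{2/\pi}\,2^v$, so $\tilde p_l=p_l/2$ for $l>N$. Put $x=\cos\theta$, $t=\cos\phi$ and $\psi_l(\theta)=(l+\frac12)\theta-\chi(\theta)$. For $l>N$, [1.1] and the addition formulas give

$$K_l(x,t)\rho(t)=\frac{H(\theta)}{2\pi H(\phi)\sin\theta}\left[\frac{\sin(\psi_l(\theta)-\psi_l(\phi))}{\sin\frac{\theta-\phi}2}-\frac{\sin(\psi_l(\theta)+\psi_l(\phi))}{\sin\frac{\theta+\phi}2}\right].\qquad[3.3]$$

All the indices $l=m+jaN$ occurring in $K$ exceed $N$.

Define $\Psi_a(u)=(1+a^2\langle u\rangle^2)^{-1}$. Its mean over a period is at most $1/(2a)$. It changes by at most a constant factor when $u$ moves by at most $2\pi/a$. Also $a^2H(\theta)\Psi_a(N\theta)$ lies between two positive absolute constants.

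Let $x\in B$ and $s=\theta-\phi$. The preceding facts give

$$H(\theta)/H(\phi)\le C\Psi_a(N\phi)\le C\Psi_a(Ns).$$

The second fraction in the brackets of [3.3] is bounded. Averaging the first over $j$ multiplies its value at $l=m$ by

$$\sum_{|j|<b}\frac{b-|j|}{b^2}\cos(jaNs)=\Big(\frac{\sin(baNs/2)}{b\sin(aNs/2)}\Big)^2\le C\Psi_b(aNs).$$

Since $|\psi_m'|\le3m$, we obtain

$$|K(x,t)|\rho(t)\le C+C\min(m,|s|^{-1})\,\Psi_a(Ns)\,\Psi_b(aNs).\qquad[3.4]$$

Divide any interval of length $2\pi/N$ into $a$ equal parts. On each part $\Psi_a(Ns)$ is constant up to a bounded factor, and $\Psi_b(aNs)$ runs through one period. The integral of their product over the whole interval is therefore at most $C/(abN)\le C/m$. Summing [3.4] over such intervals gives, for $x\in B$,

$$\Lambda(x)\le C+\frac Cm\Big(m+\sum_{j=1}^N\frac Nj\Big)\le C\Big(1+\frac{\log N}{ab}\Big).\qquad[3.5]$$

As $\Psi_a,\Psi_b\le1$, [3.4] also gives $\int K(x,t)^2\rho(t)^2dt\le Cm$.

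*Choice of the parameters.* Take

$$a=\min\{\max(1,\lfloor1/(2\epsilon)\rfloor),\lceil\log n\rceil\},\qquad b=\min\{\lceil q/2\rceil,\lceil\log n\rceil\},$$

$$N=\big\lceil(n\lambda^2)^{1/(2k+1)}/(2ab)\big\rceil.$$

For $n\ge n_0$ we have $\max(14,k)\le N\le n$, and $m$ is within a factor 2 of $(n\lambda^2)^{1/(2k+1)}$. Also $|B|\ge\epsilon$ and $2b-1\le q$.

If $a$ or $b$ equals $\lceil\log n\rceil$, then $(\log N)/(ab)\le1$. Otherwise $ab\ge q/(8\epsilon)$. In both cases [3.5] gives $\Lambda\le C\lambda$ on $B$.

By Jackson's theorem, each $f\in C_{k\gamma}$ is within $Cm^{-k}$ of a polynomial of degree at most $m/2$, uniformly on $[-1,1]$. Since $K$ reproduces that polynomial, the bias at $x\in B$ is at most $C\lambda m^{-k}$ in absolute value. Since the class is uniformly bounded, the variance is at most $Cm/n$. Therefore

$$\sup_{x\in B}R_n(x)\le C\big(\lambda^2m^{-2k}+m/n\big)\le C\,r_n\lambda^{2/(2k+1)}.\qquad∎$$

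**Remark 3.2.1.** For $a=b=1$ the construction gives the ordinary estimator based on Tchebychef polynomials of the second kind. Its rate on $[-1/2,1/2]$ is $r_n(\log n)^{2/(2k+1)}$. By Theorem 3.2.1, no weight gives a single partial sum a better rate on a set of fixed positive measure. We have not determined the best constant in this rate.

**Remark 3.2.2.** The lower bounds concern the classes $C_{k\gamma}$. Over the classes with $f^{(k)}$ of bounded variation, Theorem 3.6.1 of Viollaz gives the rate $r_n$ with no logarithm. By Corollary 3.1.1, the extension of that theorem to $C_{k\gamma}$ fails at almost every point, for every sequence of weights and numbers of terms.
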